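# An Interior Point Algorithm with Optimal Evaluation Complexity for Regular Mixed Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Mixed nonlinear complementarity problems often have to be solved without leaving the region defined by their nonlinear inequalities. Gutierrez, Mazorche, Herskovits and Chapiro proposed a feasible directions algorithm for this purpose. Assuming a Lipschitz and invertible Jacobian on a compact level set of a potential function, they proved convergence of a subsequence, and fast convergence provided that unit steps are accepted. This paper presents a strictly feasible algorithm with the same Newton matrix. Under the same assumptions, its whole sequence converges Q-quadratically, with no hypothesis on the steps. Its cost is also bounded globally. At level one, with $n$ complementarity conditions and an affine invariant Lipschitz constant $\omega\ge1$, the potential falls below $\varepsilon$ after $O(\omega+\sqrt{n\omega}+\log\log(1/\varepsilon))$ iterations. A matching worst-case lower bound is proved for all methods that use function values and derivatives, including randomized and infeasible ones. Matching bounds are obtained for every level $c\ge1/\omega$. Finally, the earlier algorithm is shown to need at least a multiple of $n\omega$ iterations on an explicit problem.

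**Keywords** Mixed nonlinear complementarity problems · Interior point algorithm · Evaluation complexity · Lower bounds

**Mathematics Subject Classification** 90C33 · 90C51 · 90C60

## 1 Introduction

Contact, elastic–plastic torsion and combustion models lead to mixed nonlinear complementarity problems (MNCP). In some models, the functions lose their meaning when the inequality conditions are violated. This motivated the feasible directions algorithm FDA-MNCP of Gutierrez, Mazorche, Herskovits and Chapiro [1], which extends [2]. Theorem 3.1 of [1] gives a subsequence converging to a solution. Theorem 3.2 of [1] gives a superlinear or quadratic rate, supposing that the sequence converges and that the step length is eventually one. No iteration bound is stated there.

Related questions have been studied for many other methods. Global convergence is known for continuation [3] and potential reduction methods [4]. Fast local convergence is known for infeasible interior point methods [5], for methods that preserve simple bounds [6] and for active set methods, also at degenerate solutions [7,8]. The iteration bounds of [9,10] rely on monotonicity or a generalization of it, together with conditions of scaled Lipschitz type. Hinder and Ye [11] allow nonconvex constraints, and obtain bounds polynomial in the inverse tolerance for approximate Fritz John points.

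The closest quantitative results concern systems $S(z)=0$ without inequalities. If $\nabla S$ is $\gamma$-Lipschitz and $\|\nabla S^{-1}\|\le\kappa$, the methods of Nesterov [12] and of Polyak and Tremba [13] take $O(\kappa^2\gamma\|S(z^0)\|)$ steps before they converge quadratically. They do not preserve nonlinear inequalities. Lower bounds for Gauss–Newton-type methods were recently given by Yudin and Gasnikov [14].

The present paper replaces the convergence statements of [1] by a sharp complexity estimate, for a modified algorithm. Let $c$ be the level of the potential function, let $n$ be the number of complementarity conditions, and put

$$D=c+\sqrt c,\qquad R=\min\{c/n,\sqrt c\}.\tag{1}$$

The estimate requires an invertible Jacobian and an affine invariant Lipschitz condition with constant $\omega$. Both follow from the assumptions of [1], and no monotonicity is needed. The algorithm keeps its iterates strictly feasible and, without knowing $\omega$, reduces the potential to $\varepsilon\le c/16$ in

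$$O\Big(\omega D+D\sqrt{\omega/R}+\log_2\log_2(c/\varepsilon)\Big)\tag{2}$$

iterations. The constant is absolute. In particular, it does not depend on how close the initial point is to the boundary. For $\omega c\ge1$, no method based on values and derivatives has a smaller worst-case order.

The first and last terms of (2) are familiar from Newton's method. The main contribution is the middle term, which reflects the shape of the level set, together with the proof that it cannot be avoided. To our knowledge, neither bound was previously known for this class of problems.

Several tools are borrowed. Following a curve of targets is an idea from linear programming [15], and Potra [16] analyzes path following through Kantorovich-type estimates. The Lipschitz condition is a form of the affine contravariant condition of [17]. Its constant is estimated by doubling, as in [12,13]. The lower bounds use the information model of [18]. Doubly logarithmic lower bounds are known in convex minimization [18,19], and hiding a solution at the end of a tube goes back to [20].

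Section 2 states the problem and the algorithm. Section 3 proves global convergence, the bound (2) and the quadratic rate. Section 4 constructs the worst-case problems, Sect. 5 compares the algorithm with FDA-MNCP, and Sect. 6 concludes.

## 2 The Target Following Algorithm

Let $n\ge1$, $m\ge0$, and let $F:\mathbb R^{n+m}\to\mathbb R^n$ and $Q:\mathbb R^{n+m}\to\mathbb R^m$ be continuously differentiable. We write $z=(x,y)$ with $x\in\mathbb R^n$. Norms are Euclidean and $\bullet$ is the componentwise product. Further, $E_1=(1,\dots,1)^T\in\mathbb R^n$ and $E=(E_1,0)\in\mathbb R^{n+m}$.

**Definition 2.1** A solution of MNCP is a point $z$ with $x\ge0$, $F(z)\ge0$, $x\bullet F(z)=0$ and $Q(z)=0$.

Following [1], set

$$S(z)=(x\bullet F(z),Q(z)),\qquad \phi(z)=x^TF(z),\qquad f(z)=\phi(z)+\|Q(z)\|^2.$$

For $c>0$, consider the sets

$$\Omega=\{z:x\ge0,\ F(z)\ge0\},\qquad \Omega_c=\{z\in\Omega:f(z)\le c\},$$

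$$O_c=\{z:x>0,\ F(z)>0,\ f(z)<c\}.$$

A point of $\Omega_\varepsilon$ is called an *$\varepsilon$-solution*. For $w=(u,q)\in\mathbb R^n\times\mathbb R^m$, let $\psi(w)=E_1^Tu+\|q\|^2$. Then $f=\psi\circ S$, and $S$ maps $\Omega_c$ into the convex set

$$V_c=\{(u,q):u\ge0,\ \psi(u,q)\le c\}.$$

For $m\ge1$, the numbers $D$ and $R$ are comparable to the diameter and the inradius of $V_c$.

Assumptions 3.1–3.3 of [1], with the level set understood to be closed, read as follows.

**(H)** The set $\Omega_c$ is compact. Its interior is nonempty, and $x>0$, $F>0$ there. On $\Omega_c$, the maps $\nabla F$ and $\nabla Q$ are Lipschitz and $\nabla S$ is invertible.

The remaining assumption of [1] bounds $\|Q\|$ by a multiple of $\phi$ at the initial point, and it holds at any point of $O_c$. Under (H), we denote by $\kappa$ the maximum of $\|\nabla S^{-1}\|$ on $\Omega_c$, and by $\gamma$ the Lipschitz constant of $\nabla S$ on $\Omega_c$.

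FDA-MNCP iterates

$$\nabla S(z^k)d^k=-S(z^k)+\rho^kE,\qquad z^{k+1}=z^k+t^kd^k.\tag{3}$$

Here $\rho^k=\rho_0\phi(z^k)^\beta/n<\phi(z^k)/n$, with $\rho_0\in\,]0,1[$ and $\beta\in\,]1,2]$, and $t^k\in\,]0,1]$ comes from a line search. A short step of (3) removes only a small fraction of the linearization errors made earlier. The algorithm below takes full Newton steps toward nearby targets, so that these errors do not accumulate.

### 2.1 Description of the Algorithm

Given $z^0\in O_c$, define

$$c_0=f(z^0),\qquad R_0=\min\{c_0/n,\sqrt{c_0}\},\qquad L=3(c_0+\sqrt{c_0}).$$

For $s\in[0,1]$, the tolerance and the target are

$$\eta(s)=\tfrac14R_0\,s(1-s),\qquad w(s)=s^2S(z^0)+2\eta(s)E.$$

Thus $w(1)=S(z^0)$ and $w(0)=0$. The target following algorithm, TFA-MNCP, is as follows.

**Initial Data:** $z^0\in O_c$, $s_0=1$, $M_0=R_0/L^2$ and $k=0$.

**Step 1:** Put $r_k=\|S(z^k)-w(s_k)\|$.

- *Predictor.* If $M_kr_k\le1/4$, let $\sigma_k$ be the smallest $\sigma\in[0,s_k]$ with
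$$r_k+L(s_k-\sigma)\le\min\Big\{\frac1{2M_k},\sqrt{\frac{\eta(\sigma)}{M_k}}\Big\},\tag{4}$$
and put $v^k=w(\sigma_k)-S(z^k)$.
- *Corrector.* Otherwise, put $\sigma_k=s_k$ and $v^k=(w(s_k)-S(z^k))/(4M_kr_k)$.

**Step 2:** Solve $\nabla S(z^k)d^k=v^k$.

**Step 3:** Test the conditions

$$x^k+d_x^k>0,\qquad F(z^k+d^k)>0,\qquad \|S(z^k+d^k)-S(z^k)-v^k\|\le M_k\|v^k\|^2.\tag{5}$$

If they hold, the step is *accepted* and $(z^{k+1},s_{k+1},M_{k+1})=(z^k+d^k,\sigma_k,M_k)$. Otherwise, it is *rejected* and $(z^{k+1},s_{k+1},M_{k+1})=(z^k,s_k,2M_k)$. Increase $k$ and return to Step 1.

Condition (4) amounts to one linear and one quadratic inequality in $\sigma$, so $\sigma_k$ is explicit. An iteration uses one linear system and at most one evaluation of $(F,Q)$ and its Jacobian. Rejected steps count as iterations in all the bounds below.

## 3 Theoretical Results

The complexity estimate uses two assumptions.

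**Assumption 3.1** The matrix $\nabla S(z)$ is invertible for all $z\in O_c$.

**Assumption 3.2** There is $\omega\ge0$ such that

$$\|S(z+d)-S(z)-\nabla S(z)d\|\le\omega\|\nabla S(z)d\|^2$$

whenever the segment $[z,z+d]$ lies in $O_c$ and $\omega\|\nabla S(z)d\|\le1$.

Hypothesis (H) implies both, with $\omega=\kappa^2\gamma/2$. Indeed, the left side above is at most $\gamma\|d\|^2/2$, and $\|d\|\le\kappa\|\nabla S(z)d\|$.

### 3.1 The Search Direction

Let $B(s)$ be the closed ball with center $w(s)$ and radius $\eta(s)$. Write $S(z^0)=(u^0,q^0)$.

**Lemma 3.1** *The curve $w$ is $L$-Lipschitz. If $s\in\,]0,1]$ and $(u,q)\in B(s)$, then*

$$u\ge s^2u^0+\eta(s)E_1>0,\qquad \psi(u,q)\le sc_0.$$

*Proof* We have $\|S(z^0)\|\le c_0+\sqrt{c_0}$, so $\|w'(s)\|\le2\|S(z^0)\|+R_0\sqrt n/2\le L$. The bound on $u$ follows from the definition of $w(s)$.

The bound on $\psi$ is clear for $s=1$. For $s<1$,

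$$E_1^Tu\le s^2E_1^Tu^0+3n\eta(s)\le s^2E_1^Tu^0+\tfrac34s(1-s)c_0.$$

Convexity of the square, with weights $s^2$ and $1-s^2$, gives

$$\|q\|^2\le\big(s^2\|q^0\|+\eta(s)\big)^2\le s^2\|q^0\|^2+\frac{\eta(s)^2}{1-s^2}\le s^2\|q^0\|^2+\tfrac1{16}s(1-s)c_0.$$

The sum of the two bounds is at most $s^2c_0+s(1-s)c_0=sc_0$. □

**Proposition 3.1** (Strict feasibility) *Under Assumption 3.1, TFA-MNCP is well defined. For every $k$,*

$$z^k\in O_c,\qquad s_k>0,\qquad S(z^k)\in B(s_k),\qquad f(z^k)\le s_kc_0.\tag{6}$$

*Moreover, $\sigma_k>0$ and*

$$M_k\|v^k\|\le\tfrac12,\qquad \|S(z^k)+v^k-w(\sigma_k)\|+M_k\|v^k\|^2\le\eta(\sigma_k).\tag{7}$$

*Proof* Statement (6) holds for $k=0$. Suppose that it holds at $k$.

For a predictor,

$$M_kr_k^2\le r_k/4\le\eta(s_k)/4,\tag{8}$$

so $\sigma=s_k$ satisfies (4), whereas $\sigma=0$ does not. Hence $\sigma_k$ exists and is positive. Since $\|v^k\|\le r_k+L(s_k-\sigma_k)$, condition (4) gives (7).

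For a corrector, $\|v^k\|=1/(4M_k)<r_k$ and

$$\|S(z^k)+v^k-w(s_k)\|+M_k\|v^k\|^2=r_k-\frac3{16M_k}.\tag{9}$$

This also gives (7).

Step 2 is possible by Assumption 3.1. A rejection preserves (6). After an acceptance, (5) and (7) give $S(z^{k+1})\in B(s_{k+1})$. Then (6) follows from (5) and Lemma 3.1. □

**Proposition 3.2** (Acceptance) *Under Assumptions 3.1–3.2, the step is accepted whenever $M_k\ge\omega$.*

*Proof* Omit the index $k$. The convex hull $K$ of $B(s)\cup B(\sigma)$ is compact. By Lemma 3.1, its points satisfy $u>0$ and $\psi\le c_0<c$.

Let $\tau\in\,]0,1]$ be such that $[z,z+\tau d]\subset O_c$. Since $\omega\|v\|\le1/2$, Assumption 3.2 gives $S(z+\tau d)=S(z)+\tau v+e$ with $\|e\|\le M\tau^2\|v\|^2$. By (7), the point $S(z)+v+e/\tau$ lies in $B(\sigma)$. Therefore

$$S(z+\tau d)=(1-\tau)S(z)+\tau\big(S(z)+v+e/\tau\big)\in K.$$

Let $\bar\tau$ be the supremum of these $\tau$. By continuity, $z+\bar\tau d\in\Omega$ and $S(z+\bar\tau d)\in K$, so $z+\bar\tau d\in O_c$. As $O_c$ is open, $\bar\tau=1$. The whole segment lies in $O_c$, and (5) follows. □

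### 3.2 Global Convergence of TFA-MNCP

**Lemma 3.2** *Let Assumption 3.1 hold, and suppose that $M_k\le\bar M$ for all $k$. Put $A=4L\sqrt{\bar M/R_0}$. For $\delta\in\,]0,1/4]$, the number of indices with $s_k>\delta$ is at most*

$$5\bar ML+10A+\log_2\log_2(1/\delta).$$

*All but finitely many iterations are accepted predictors satisfying*

$$s_{k+1}\le\min\{s_k/2,\ 2A^2s_k^2\},\qquad \|v^k\|\le2Ls_k.\tag{10}$$

*Proof* Note that $A\ge4$. There are at most $\log_2(\bar M/M_0)=2\log_2A-4$ rejections.

Consider the iterations with a fixed value $M_k=M$. An accepted predictor gives $r_{k+1}\le M\|v^k\|^2\le1/(4M)$, so it is followed by a predictor. The accepted correctors therefore come first. By (5) and (9), each lowers $r_k$ by at least $3/(16M)$. Since $r_k\le R_0/16$, there are at most $MR_0/3$ of them. Summing over the values of $M$ gives at most $2\bar MR_0/3\le\bar ML$ accepted correctors.

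For an accepted predictor, write $s=s_k$, $s'=s_{k+1}$, $h=s-s'$, $r=r_k$ and $M=M_k$. We have $s'<1$: if $s=1$, then $r=0$, and (4) holds for $\sigma$ slightly below $1$. Since $s'>0$ is minimal, (4) is an equality at $\sigma=s'$.

If $r+Lh=1/(2M)$, then $h\ge1/(4\bar ML)$. This happens at most $4\bar ML$ times.

Otherwise $\sqrt M(r+Lh)=\sqrt{\eta(s')}$. Put $a(t)=\sqrt{t(1-t)}$. Inequality (8) and the bound $r+Lh\le2Ls$ yield, respectively,

$$2a(s')\le a(s)+Ah,\qquad a(s')\le As.\tag{11}$$

Two cases remain.

*Case $s'\ge s/2$.* Here $a(t)\le\sqrt2\,a(s')$ on $[s',s]$. Hence $Ah\ge(2-\sqrt2)a(s')$ by (11), and

$$\int_{s'}^s\frac{dt}{a(t)}\ge\frac{h}{\sqrt2\,a(s')}\ge\frac{\sqrt2-1}{A}.$$

The integral over $[0,1]$ equals $\pi$, so this case occurs at most $8A$ times.

*Case $s'<s/2$.* Here $1-s'\ge1/2$, and (11) gives $s'\le2A^2s^2$. Thus (10) holds. After $\lceil\log_2(4A^2)\rceil$ steps of this kind, $2A^2s_k\le1/2$. Each further one replaces $2A^2s_k$ by at most its square. So at most $2\log_2A+4+\log_2\log_2(1/\delta)$ of them start with $s_k>\delta$.

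Add the counts and use $4\log_2A\le2A$. Only the last case can occur infinitely often. □

**Theorem 3.1** *Let Assumptions 3.1–3.2 hold, $z^0\in O_c$ and $0<\varepsilon\le c/4$. The iterates of TFA-MNCP are strictly feasible, and $f(z^k)\le\varepsilon$ for every*

$$k\ge41+30\,\omega D+170\,D\sqrt{\omega/R}+\log_2\log_2(c/\varepsilon).$$

*In particular, this holds under* (H) *with $\omega=\kappa^2\gamma/2$.*

*Proof* By Proposition 3.2, Lemma 3.2 applies with $\bar M=\max\{M_0,2\omega\}$. Both $D$ and $D^2/R=(1+\sqrt c)^2\max\{n,\sqrt c\}$ increase with $c$. Since $c_0<c$ and $R_0\le L/6$, we obtain

$$\bar ML\le\tfrac16+6\omega D,\qquad A\le4+17D\sqrt{\omega/R}.$$

Take $\delta=\varepsilon/c$. The sequence $s_k$ is nonincreasing and $f(z^k)\le s_kc$, which gives the claim. □

If $\omega$ is known, one may start with $M_0=\max\{\omega,R_0/L^2\}$. The same bound holds, no step is rejected, and $F$ and $Q$ are evaluated only in $O_c$.

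Convergence alone does not need Assumption 3.2 or any regularity on the boundary. The next result allows degenerate and nonisolated solutions, which (H) excludes. Statements of this kind are known for other algorithms [3,4].

**Theorem 3.2** *Let Assumption 3.1 hold, let $\Omega_c$ be bounded, and let $\nabla S$ be locally Lipschitz on $O_c$. For any $z^0\in O_c$, the iterates of TFA-MNCP are bounded, $f(z^k)\to0$, and every accumulation point solves MNCP.*

*Proof* By (6), it suffices to show that $s_k\to0$. Suppose that $s_k\ge\bar s>0$ for all $k$. The iterates then lie in the compact set

$$P=\{z\in\Omega:x\bullet F(z)\ge\bar s^2u^0,\ f(z)\le c_0\}\subset O_c.$$

Choose $b>0$ such that the closed $b$-neighborhood of $P$ lies in $O_c$. On this neighborhood, $\nabla S$ has a Lipschitz constant $\gamma'$ and $\|\nabla S^{-1}\|$ has a bound $\kappa'$.

If $M_k\ge\max\{\kappa'/(2b),\kappa'^2\gamma'/2\}$, then $\|d^k\|\le b$ by (7), and (5) holds. Hence $M_k$ is bounded. Lemma 3.2 now gives $s_k\to0$, a contradiction. □

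### 3.3 Asymptotic Convergence

**Theorem 3.3** *Let Assumptions 3.1–3.2 hold, and let $\|\nabla S^{-1}\|\le\kappa$ on $O_c$, as is the case under* (H). *For any $z^0\in O_c$, the whole sequence generated by TFA-MNCP converges Q-quadratically to a solution of MNCP.*

*Proof* By Proposition 3.2 and Lemma 3.2, (10) holds for large $k$. Thus $\|z^{k+1}-z^k\|\le2\kappa Ls_k$, and $z^k$ converges to a point $z^*$ with $\|z^k-z^*\|\le4\kappa Ls_k$. By (6), $z^*$ is a solution.

Let $C$ be a Lipschitz constant of $S$ near $z^*$. For large $k$, Lemma 3.1 gives

$$R_0s_k/8\le\eta(s_k)\le S_1(z^k)\le C\|z^k-z^*\|.$$

Consequently,

$$\|z^{k+1}-z^*\|\le8\kappa LA^2s_k^2\le8\kappa LA^2(8C/R_0)^2\|z^k-z^*\|^2.\qquad\square$$

## 4 Worst-Case Problems

Let $\mathcal P(n,c,\omega)$ be the class of problems with $n$ complementarity conditions, any $m$, and $C^\infty$ data that satisfy (H) and Assumption 3.2. Each problem comes with a point $z^0\in O_c$.

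A *method* is given $n,m,c,\omega,\varepsilon$ and $z^0$. It selects points of $\mathbb R^{n+m}$ one after another, possibly at random. At each point it receives the values of $F$ and $Q$ and their derivatives of all orders. This counts as one evaluation. The method *succeeds in $N$ evaluations* if one of its first $N$ points is an $\varepsilon$-solution.

Throughout this section, $\omega c\ge1$ and $0<\varepsilon\le c/16$. The first lemma realizes a prescribed map as the map $S$ of a problem in the class.

**Lemma 4.1** *Let $\Sigma=(\Sigma^u,\Sigma^q):\mathbb R^{n+m}\to\mathbb R^n\times\mathbb R^m$ be $C^\infty$, and put $K=\Sigma^{-1}(V_c)$. Suppose that:*

*(i) for some $\Lambda\ge0$, the conditions $\Sigma^u(\zeta)\ge0$ and $\|\Sigma^q(\zeta)\|^2\le c$ imply $\zeta_i\ge-\Lambda$ for $i\le n$;*

*(ii) near $K$, the map $\Sigma$ equals a diffeomorphism $\tilde\Sigma$ of $\mathbb R^{n+m}$ with $\tilde\Sigma^{-1}(V_c)=K$;*

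*(iii) $\|\nabla^2\Sigma(\zeta)[d,d]\|\le\frac\omega2\|\nabla\Sigma(\zeta)d\|^2$ for all $\zeta\in K$ and all $d$.*

*Identify $z$ with $\zeta=z-(\Lambda+2)E$. Take a positive $C^\infty$ function $\chi$ with $\chi(t)=t$ for $t\ge1$, and set*

$$F_i(z)=\Sigma^u_i(\zeta)/\chi(x_i),\qquad Q(z)=\Sigma^q(\zeta).$$

*Then $\Omega_c$ corresponds to $K$, and $S(z)=\Sigma(\zeta)$ near $\Omega_c$. The problem satisfies* (H) *and Assumption 3.2.*

*Proof* If $z\in\Omega_c$ or $\zeta\in K$, then (i) gives $x\ge2E_1$, and $S=\Sigma$ near that point. This proves the first two claims. Hypothesis (H) follows from (ii) and smoothness, since $V_c$ is compact and $u>0$ in its interior.

Let $[z,z+d]\subset O_c$, put $b(\tau)=\nabla S(z+\tau d)d$, and suppose that $\omega\|b(0)\|\le1$. By (iii), $\|b'\|\le\frac\omega2\|b\|^2$. Comparison with the corresponding scalar equation gives

$$\|b(\tau)\|\le\frac{\|b(0)\|}{1-\omega\tau\|b(0)\|/2}\le2\|b(0)\|\qquad(0\le\tau\le1).$$

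Hence $\|b'\|\le2\omega\|b(0)\|^2$, and Taylor's formula gives Assumption 3.2. □

For a finite family of maps, the same $\Lambda$ and $\chi$ will be used. The second lemma is a standard argument in which information is revealed gradually.

**Lemma 4.2** *Consider problems with common $n$, $m$ and $z^0$, indexed by the words $\xi$ of length $T\ge1$ over a finite alphabet. Suppose that closed sets $U(\xi_1,\dots,\xi_j)$, $1\le j\le T$, have the following properties.*

*(a) Outside $U(\xi_1,\dots,\xi_j)$, the functions $F$ and $Q$ depend only on $\xi_1,\dots,\xi_j$.*

*(b) For fixed $\xi_1,\dots,\xi_{j-1}$, any point belongs to $U(\xi_1,\dots,\xi_j)$ for at most half of the letters $\xi_j$.*

*(c) Every $\varepsilon$-solution of problem $\xi$ belongs to $U(\xi_1,\dots,\xi_j)$ for all $j$.*

*If a method succeeds in $N$ evaluations with probability at least $1/2$ on each of these problems, then $N\ge T/4$.*

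*Proof* Draw $\xi$ uniformly and fix the random choices of the method. When the method selects a point $z$, reveal the hidden letters in order. Stop after the first newly revealed $\xi_j$ with $z\notin U(\xi_1,\dots,\xi_j)$, or when no letter is left.

By (a) and the closedness of these sets, the revealed letters determine the answer at $z$. The other letters thus remain independent and uniform. By (b), each new letter stops the process with conditional probability at least $1/2$. So $N$ evaluations reveal at most $2N$ letters in expectation.

By (c), success forces all $T$ letters to be revealed. Markov's inequality bounds its probability by $2N/T$. Averaging over the random choices gives $1/2\le2N/T$. □

Three families are constructed next, each used only when its length $T$ is positive. They share the following notation.

Fix a $C^\infty$ function $\theta$ that vanishes on $]-\infty,0]$, equals $1$ on $[1,\infty[$, and satisfies $0\le\theta'\le2$ and $|\theta''|\le8$. It is obtained by slightly compressing and mollifying the step $3t^2-2t^3$.

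One coordinate is distinguished. If $c\ge1$, it is the first one, and $m=0$ unless stated otherwise. If $c<1$, it is coordinate $n+1$, and $m=1$. Listing it first, write $\zeta=(t,Y)$ and $w=(w_0,Z)$.

Put $\ell=\max\{c,\sqrt c\}\ge D/2$. Then

$$|w_0|\le\ell\sqrt{\varepsilon/c}\le\ell/4\qquad\text{for }w\in V_\varepsilon.\tag{12}$$

The initial point is the preimage of $(\ell/2,Z^0)$, where the $u$-entries of $Z^0$ equal $c/(4n)$ and its $q$-entries vanish. It lies in $O_c$.

The first two families have the form

$$\Sigma(t,Y)=(g(t),Y),\qquad g(t)=\lambda^{-1}G^{-1}(\lambda t),\qquad G=G_0+\sum_{j=1}^T\xi_ja_jh_j,$$

with $\lambda=\omega/4$ and $\xi_j=\pm1$. The data will satisfy these conditions, for numbers $\lambda\ell/2\ge p_0>\dots>p_T>0$:

- $G_0$ is odd and increasing, and $a_j>G_0(p_j)$;
- $h_j(p)=1$ for $|p|\le p_j$, and $h_j(p)=0$ for $|p|\ge p_{j-1}$;
- $G$ is an increasing diffeomorphism of $\mathbb R$ with $|G''|\le2G'$.

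Then $|g''|\le\frac\omega2g'^2$, so Lemma 4.1 applies, and the initial point does not depend on $\xi$. Define

$$U(\xi_1,\dots,\xi_j)=\{\zeta:\lambda|g(t)|\le p_j\}=\Big\{\zeta:\Big|\lambda t-\sum_{i\le j}\xi_ia_i\Big|\le G_0(p_j)\Big\}.$$

Property (a) holds because the $h_i$ with $i>j$ vanish for $|p|\ge p_j$. The two choices of $\xi_j$ give disjoint sets, which proves (b). By (12), property (c) holds if

$$\lambda\ell\sqrt{\varepsilon/c}\le p_T.\tag{13}$$

**Problem 4.1** (The first term) Take $T=\lfloor\omega\ell/80\rfloor$ and

$$G_0(p)=\sinh p,\qquad p_j=\lambda\ell/2-5j,\qquad a_j=e^{p_j},\qquad h_j(p)=\theta(p_{j-1}-|p|).$$

The functions $h_j$ vary on disjoint sets. Where $h_j$ varies, $\cosh p\ge e^4a_j/2\ge27a_j$. Therefore $G'\ge\frac{25}{27}\cosh p$ and $|G''|\le\frac{35}{27}\cosh p$, as required. Since $p_T\ge\lambda\ell/4$, condition (13) holds.

**Problem 4.2** (The last term) Suppose that $\omega\ell\le(c/\varepsilon)^{1/4}$. Take $T=\lfloor\log_2\log_2(c/\varepsilon)\rfloor-6$ and

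$$G_0(p)=p,\qquad p_0=\tfrac18,\qquad p_j=\frac{p_{j-1}^2}{64},\qquad a_j=2p_j,\qquad h_j(p)=\theta\Big(2-\frac{2|p|}{p_{j-1}}\Big).$$

Here $p_0\le\lambda\ell/2$ because $\omega\ell\ge1$. The $h_j$ again vary on disjoint sets, and direct differentiation gives $|G'-1|\le1/64$ and $|G''|\le1$. Also

$$p_T=64\cdot2^{-9\cdot2^T}\ge(\varepsilon/c)^{1/4},$$

which gives (13). For these problems, $\kappa\le65/64$ and $\gamma\le\lambda(64/63)^3$. Hence $\kappa^2\gamma\le\omega$.

**Problem 4.3** (The middle term) The level set is now a thin tube that is displaced sideways $T$ times, in hidden directions. Suppose that $\omega R\le1$, and put

$$\delta=40\sqrt{R/\omega},\qquad T=\lfloor\ell/(4\delta)\rfloor,\qquad \tau=(\ell/2-t)/\delta.$$

Let $\mathbf e_i$ denote the coordinate vectors. We treat two cases.

- *Case A: $R=c/n$ and $n\ge8$.* The alphabet consists of the indices $i\le n$ that are not distinguished, so it has at least $n-1$ letters. Put $b_j=24R\,\mathbf e_{\xi_j}$. Let $\nu=0$ if $c\ge1$, and $\nu=8/n$ if $c<1$.
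- *Case B: $R=\sqrt c<c/n$.* Here $c>1$. Take $m=T$, $\xi_j=\pm1$, $b_j=3R\,\xi_j\mathbf e_{n+j}$ and $\nu=0$.

Define

$$H(\tau)=\sum_{j=1}^Te^{-\nu j}\theta(\tau-j+1)\,b_j,\qquad Z=Z_\xi(\zeta)=e^{\nu\tau}\big(Y-H(\tau)\big).$$

The map $\tilde\Sigma(\zeta)=(t,Z)$ is a diffeomorphism. The initial point $\zeta=(\ell/2,Z^0)$ does not depend on $\xi$.

Let $W$ be the projection of $V_c$ along the distinguished coordinate. Choose smooth functions $\chi_1,\chi_2$ of $Z$, with values in $[0,1]$, as follows. The first equals $1$ where $\operatorname{dist}(Z,W)\le R/4$ and $0$ where this distance is at least $R/2$. The second equals $1$ where the distance is at most $R/2$ and $0$ where it is at least $R$. Set

$$\Sigma(\zeta)=\big(\chi_1(Z)\,t-2\ell(1-\chi_1(Z)),\ \chi_2(Z)Z\big).$$

**Lemma 4.3** *The family of Problem 4.3 satisfies the hypotheses of Lemmas 4.1 and 4.2. If $c\ge1$, then $\kappa^2\gamma\le\omega$.*

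*Proof* *Conditions (i) and (ii).* Suppose that $\Sigma^u\ge0$ and $\|\Sigma^q\|^2\le c$. The distinguished component of $\Sigma$ is then at least $-\ell$. Hence $\chi_1(Z)>0$, and so $\chi_2(Z)=1$. The $u$-entries of $Z$ are therefore nonnegative, and so are those of $Y=H+e^{-\nu\tau}Z$. If $c\ge1$, the distinguished component is nonnegative, which gives $t\ge0$. This proves (i) with $\Lambda=0$.

It also shows that $\Sigma(\zeta)\in V_c$ implies $Z\in W$. The same is true if $\tilde\Sigma(\zeta)\in V_c$. Since $\Sigma=\tilde\Sigma$ near every point with $Z\in W$, (ii) follows.

*Condition (iii).* Let dots denote derivatives along a line with direction $d=(d_t,d_Y)$. Then $\dot\tau=-d_t/\delta$, $\nabla\tilde\Sigma\,d=(d_t,\dot Z)$ and

$$\ddot Z=2\nu\dot\tau\dot Z-\nu^2\dot\tau^2Z-e^{\nu\tau}H''(\tau)\dot\tau^2.$$

Only the $j$th term of $H$ varies on $[j-1,j]$, so $\|e^{\nu\tau}H''\|\le192R$. If $\nu>0$, then $\|Z\|\le c=nR$ on $K$, and $\nu^2\|Z\|\le8R$. Thus, on $K$,

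$$\|\ddot Z\|\le\Big(\frac\nu\delta+\frac{200R}{\delta^2}\Big)\big(d_t^2+\|\dot Z\|^2\big).$$

Now $200R/\delta^2=\omega/8$, and $\nu/\delta\le\omega/(5\sqrt{n\omega c})\le\omega/5$. This proves (iii).

If $c\ge1$, then $\nu=0$. In this case

$$\kappa\le1+48R/\delta\le2.2,\qquad \gamma\le192R/\delta^2=0.12\,\omega,$$

so $\kappa^2\gamma\le\omega$.

*Properties (a) and (c).* Let $U(\xi_1,\dots,\xi_j)$ consist of the points with $\tau\ge j$ such that $\operatorname{dist}(Z_{\xi'}(\zeta),W)\le R$ for some word $\xi'$ beginning with $\xi_1,\dots,\xi_j$. This set is closed.

At a point outside it, there are two possibilities. Either $\tau<j$, and $H(\tau)$ involves only the first $j$ letters, or $\Sigma=(-2\ell,0)$ for all such words $\xi'$. This proves (a). An $\varepsilon$-solution has $Z\in W$ and, by (12), $\tau\ge T$. This proves (c).

*Property (b).* Let $\zeta\in U(\xi_1,\dots,\xi_j)$. Compute $Z$ and the $b_i$ from a word $\xi'$ as in the definition of this set.

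In Case B, $|Y_{n+j}-3R\xi_j|=|Z_{n+j}|\le2R$. So $\xi_j$ is the sign of $Y_{n+j}$.

In Case A, consider the vector

$$X=e^{\nu j}\Big(Y-\sum_{i<j}e^{-\nu i}b_i\Big)+R\mathbf 1,$$

where $\mathbf 1$ has all entries equal to one. It depends only on $\zeta$ and $\xi_1,\dots,\xi_{j-1}$. Since $\tau\ge j$,

$$X=b_j+\sum_{i>j}e^{-\nu(i-j)}\theta(\tau-i+1)\,b_i+e^{-\nu(\tau-j)}Z+R\mathbf 1.$$

The entries of $Z$ are at least $-R$, and their sum is at most $c+\sqrt nR\le2nR$. Therefore

$$X\ge0,\qquad X_{\xi_j}\ge24R,\qquad \mathbf 1^TX\le24R\,\Gamma+3nR,\qquad\text{where }\Gamma=\sum_{i=j}^Te^{-\nu(i-j)}.$$

If $c<1$, then $\Gamma\le1+1/\nu=1+n/8$. If $c\ge1$, then $\Gamma\le T\le n\sqrt{\omega R}/160\le n/160$. In both cases, at most $1+n/4\le(n-1)/2$ entries of $X$ can reach $24R$. This proves (b). □

**Theorem 4.1** *There is an absolute constant $C>0$ with the following property. Let $n\ge1$, $c>0$, $\omega c\ge1$ and $0<\varepsilon\le c/16$. If a method succeeds in $N$ evaluations with probability at least $1/2$ on every problem of $\mathcal P(n,c,\omega)$, then*

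$$N\ge C\Big(\omega D+D\sqrt{\omega/R}+\log_2\log_2(c/\varepsilon)\Big).$$

*If also $c\ge1$ and $\omega R\le1$, the same bound holds for the subclass with $\kappa^2\gamma\le\omega$.*

*Proof* Since $N\ge1$, Lemma 4.2 gives $T+1\le5N$ for each applicable family. We bound each term by an absolute multiple of $N$.

Problem 4.1 gives $\omega D\le800N$.

If Problem 4.3 applies, it gives $D\sqrt{\omega/R}\le1600N$. If it does not, then either $\omega R>1$, or $R=c/n$ with $n<8$. In both situations $\omega R\ge1/8$, so $D\sqrt{\omega/R}\le3\omega D$.

If $\omega\ell\le(c/\varepsilon)^{1/4}$, Problem 4.2 gives $\log_2\log_2(c/\varepsilon)\le5N+6\le11N$. Otherwise $\log_2\log_2(c/\varepsilon)\le4\omega\ell\le4\omega D$. This proves the first claim.

Now let $c\ge1$ and $\omega R\le1$. Problems 4.2 and 4.3 belong to the subclass, so only the use of Problem 4.1 must be replaced. If Problem 4.3 applies, then $\omega D\le D\sqrt{\omega/R}\le1600N$. If not, then $\omega c\le n<8$, and $\omega D\le16N$. □

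Theorems 3.1 and 4.1 show that (2) is the exact order of the worst-case number of evaluations on $\mathcal P(n,c,\omega)$ in this range of parameters. For $c=1$ and $\omega\ge1$, the order is

$$\omega+\sqrt{n\omega}+\log_2\log_2(1/\varepsilon).$$

If also $n\ge\omega$, it remains exact when the class is described by the bound $\kappa^2\gamma\le\omega$ on the constants of [1].

## 5 Comparison with FDA-MNCP

Theorems 3.1 and 3.3 cannot be obtained from a finer analysis of FDA-MNCP with its unit step hypothesis. Take $c=1$, $m=0$, $n\ge8$ and

$$\Sigma(\zeta)=\Big(\zeta_1,\ \big(1+\tfrac\omega2\big)\zeta_2-\tfrac\omega4\zeta_1^2,\ \zeta_3,\dots,\zeta_n\Big).$$

Lemma 4.1 applies with $\Lambda=0$. The resulting problem has $\kappa^2\le2$ and $\gamma=\omega/2$. Write $u^k=S(z^k)$, and start from $u^0=(1/2,1/(4n),\dots,1/(4n))$.

**Proposition 5.1** *On this problem, FDA-MNCP needs at least $n\omega/272$ iterations to reach $f\le1/4$, for any admissible parameters and any step lengths in $]0,1]$ that keep the iterates in $\Omega_1$. If $\beta=2$ and $\omega>4n$, then $t^k<1$ for infinitely many $k$.*

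*Proof* Put $\Delta_k=t^k(u_1^k-\rho^k)$. Iteration (3) gives

$$u_1^{k+1}=u_1^k-\Delta_k,\qquad u_2^{k+1}=(1-t^k)u_2^k+t^k\rho^k-\tfrac\omega4\Delta_k^2,$$

and $u_i^{k+1}=(1-t^k)u_i^k+t^k\rho^k$ for $i\ge3$. Also $\rho^k\le1/n\le1/8$.

Let $N$ be the first index with $u_1^N\le1/4$. For $k<N$, we have $\Delta_k\ge t^k/8$. Moreover, $1/4\le\sum_{k<N}\Delta_k\le1/2$, so $\sum_{k<N}t^k\le4$. Feasibility requires

$$0\le u_2^N\le\frac1{4n}+\frac4n-\frac\omega4\sum_{k<N}\Delta_k^2.$$

By the Cauchy–Schwarz inequality, $1/16\le N\sum_{k<N}\Delta_k^2\le17N/(n\omega)$. Since $f\ge u_1$, the first claim follows.

Now let $\beta=2$ and $\omega>4n$. By induction, $u_1^k>0$ for all $k$. Suppose that $t^k=1$ for all large $k$. Then $u_1^{k+1}=\rho^k$ and

$$\phi(z^{k+1})\le n\rho^k=\rho_0\phi(z^k)^2.$$

Thus $a=u_1^{k+1}$ tends to zero, $\phi(z^{k+1})\le na$ and $\rho^{k+1}\le na^2$. For large $k$,

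$$u_2^{k+2}\le a^2\Big(n-\tfrac\omega4(1-na)^2\Big)<0,$$

which contradicts feasibility. □

For instance, when $\omega=n$, FDA-MNCP needs at least $n^2/272$ iterations to reach $f\le1/4$, while TFA-MNCP needs $O(n)$. The second claim shows that the unit step hypothesis in Theorem 3.2(ii) of [1] can fail under (H).

## 6 Conclusions

Under the assumptions of [1], TFA-MNCP generates strictly feasible iterates that converge Q-quadratically from every point of $O_c$. It solves one linear system per iteration and needs no Lipschitz constant as input. Its cost is bounded by (2), and this order is optimal on $\mathcal P(n,c,\omega)$ for $\omega c\ge1$ and $\varepsilon\le c/16$. FDA-MNCP does not attain it.

The potential is bounded by the nonincreasing sequence $s_kc_0$, but, unlike in [1], it is not required to decrease at every step. At degenerate solutions, Theorem 3.2 gives convergence of the potential without a rate. Optimality in terms of $\kappa^2\gamma$, rather than $\omega$, is proved only in the range stated in Theorem 4.1. The results are worst-case statements, and the algorithm has not been tested numerically here.
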